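# A STRONGLY POLYNOMIAL PRIMAL SIMPLEX ALGORITHM FOR THE SUBMODULAR FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** W. Cui and S. Fujishige carried the minimum-mean cycle method over to submodular flows and proved it finite. They did not obtain the geometric decrease of the minimum cycle mean which makes the method strongly polynomial for ordinary flows. We show that such a decrease is achieved by a much more restricted negative cycle method, the primal simplex method. Consider a connected graph with $n$ vertices, $m$ arcs and finite capacities, and an arbitrary submodular system. We give a deterministic pivot rule, including a rule for ties in the ratio test, which starts from any extreme point, never increases the cost, and halves the absolute value of the minimum cycle mean of the basis in $O(n^3+nm)$ pivots. An optimal basis is reached after $O((n^3+nm)\,m\log m)$ pivots for real data, and after $O((n^3+nm)\log(nC))$ pivots for integer costs of absolute value at most $C$. Degenerate pivots are counted in these bounds.

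## 1. Introduction

W. Cui and S. Fujishige [3] asked whether the minimum-mean cycle method of A. V. Goldberg and R. E. Tarjan [12] extends to the submodular flows of J. Edmonds and R. Giles [6]. They found a lexicographic choice among minimum-mean cycles under which the negative cycle methods of [9] and [23] become finite. For ordinary flows the absolute value of the minimum cycle mean is halved after polynomially many cancellations, but the argument of [3] gives no such rate.

Polynomial negative cycle methods with other selection rules were later obtained by C. Wallacher and U. Zimmermann [22] and by S. Iwata, S. T. McCormick and M. Shigeno [15]. The algorithms of [15] take $O(n^4h\log(nC))$ and $O(n^6h\log n)$ time, where $h$ is the time to compute an exchange capacity. The second bound is also that of [7] and [11].

The primal simplex method is a negative cycle method which may cancel only the fundamental cycles of the current basis, and hence moves only along edges of the feasible region. For ordinary flows a polynomial pivot rule was long sought and was found by J. B. Orlin [18]. It needs $O(nm\min\{\log(nC),\,m\log n\})$ pivots. A simplex method for submodular flows was given by F. Barahona and W. H. Cunningham [1] in 1984, but to our knowledge no deterministic polynomial pivot rule has been found for this problem. The general results on the simplex method do not supply one. The shadow method of [5] is randomized and follows auxiliary objectives, so that the true cost may increase. The bounds of [2] and [20] concern 0/1 polytopes.

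In this paper we give a deterministic primal pivot rule for submodular flows which needs

(1.1) $$O\big((n^3+nm)\,\min\{\log(nC),\ m\log m\}\big)$$

pivots, where the first term of the minimum applies to integer costs only. Neither bound depends on the capacities or on the submodular function. When $m$ is of order $n^2$, (1.1) coincides with Orlin's bound, although the linear program now has exponentially many constraints and is in general not totally unimodular.

The ratio test consists of exchange capacity computations on disjoint subsets of the vertices. Suppose that these, including the tie-breaking, are done by a general routine for submodular function minimization, and that there are no parallel arcs. Then the running time is $O(n^3h\min\{\log(nC),\,m\log n\})$, which is below the two bounds of [15] by a factor of at least $n$. The precise assumption on $h$ is stated at the end of Section 4. We do not improve the weakly polynomial running time of the randomized cutting plane method of [17].

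Several ingredients are borrowed:

- Lowering potentials around the root of a basis tree is Orlin's premultiplier idea [18].
- The use of two labels at each vertex is an approximate form of A. Frank's weight splitting [8].
- The bound on the change of the labels follows the pattern of [13].
- Our perturbation is a variant of the one behind strongly feasible bases [4].
- The count of phases uses an argument of M. X. Goemans reported in [19].

The new difficulty lies in the pivots which replace one tight submodular constraint by another. There are exponentially many such constraints, and such a pivot need not change any potential, so the counting argument of [18] does not apply. We add to the simplex multipliers a small bias which depends on the position in a chain of tight sets. We then construct a function of the rooted basis which drops by a fixed amount whenever a new set enters the chain.

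## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph without self-loops, with $n=|V|\ge3$ and $m=|A|$. An arc $a$ goes from $\partial^+a$ to $\partial^-a$, and $\bar a$ denotes its reorientation. We assume that $G$ is weakly connected, so that $m\ge n-1$. This can be arranged by adding fewer than $n$ arcs whose two capacities are zero.

For $x\in\mathbf R^V$ we write $x(X)=\sum_{v\in X}x(v)$. The *boundary* $\partial\varphi(v)$ of a flow $\varphi\in\mathbf R^A$ is its outflow minus its inflow at $v$. For a real number $\alpha$ we put $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\max\{-\alpha,0\}$.

Let $D\subseteq2^V$ contain $\emptyset$ and $V$ and be closed under union and intersection. Let $f:D\to\mathbf R$ be submodular, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for $X,Y\in D$, and let $f(\emptyset)=f(V)=0$. For capacities $\underline c,\bar c\in\mathbf R^A$ and costs $\gamma\in\mathbf R^A$ the *submodular flow problem* is to minimize $\sum_a\gamma(a)\varphi(a)$ subject to

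(2.1) $$\underline c(a)\le\varphi(a)\le\bar c(a)\quad(a\in A),$$

(2.2) $$\partial\varphi(X)\le f(X)\quad(X\in D).$$

We denote the feasible polytope by $P$ and assume that it is nonempty. A set $X$ is *tight* if (2.2) holds for it with equality. The polytopes defined in [6] by crossing families, with finite capacities, are also of this form [10].

By a *chain* we mean a sequence $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_k=V$ of members of $D$. Its *blocks* are the sets $V_i=X_i-X_{i-1}$. A set $X\in D$ with $X_{i-1}\subsetneq X\subsetneq X_i$ is an *intermediate set* of the block $V_i$. The following two lemmas are standard, and we include the short proofs.

**Lemma 2.1.** Suppose $x(X_i)=f(X_i)$ for $i=0,\dots,k$. For $X\in D$ put $X^i=X_{i-1}\cup(X\cap V_i)$. Then

$$f(X)-x(X)\ \ge\ \sum_{i=1}^k\big(f(X^i)-x(X^i)\big).$$

In particular, if $x(X)\le f(X)$ holds for all intermediate sets, it holds for all $X\in D$.

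Proof: The function $f'=f-x$ is submodular and vanishes on the chain. Submodularity for $X\cap X_i$ and $X_{i-1}$ gives $f'(X\cap X_i)\ge f'(X^i)+f'(X\cap X_{i-1})$. Sum over $i$. □

A *basis* $\beta$ consists of a chain and a partition $(T,L,U)$ of $A$ such that $T$ becomes a spanning tree when each block is shrunk to a point. Its *basic flow* is the solution of the $m$ equations

(2.3) $$\varphi(a)=\underline c(a)\ \ (a\in L),\qquad\varphi(a)=\bar c(a)\ \ (a\in U),\qquad\partial\varphi(X_i)=f(X_i)\ \ (0<i<k).$$

These equations prescribe the net outflow of every block, so they determine the flow on $T$ uniquely. The basis is *feasible* if its basic flow lies in $P$.

**Lemma 2.2.** The extreme points of $P$ are exactly the basic flows of feasible bases.

Proof: A feasible basic flow is extreme, since (2.3) has only one solution. Conversely, let $\varphi$ be extreme. Its tight sets are closed under union and intersection. Take a maximal chain of tight sets. Every tight set $X$ is a union of blocks, since otherwise some $X^i$ would be a tight intermediate set.

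Suppose that the arcs strictly between their bounds contained a cycle, possibly a loop, of the shrunk graph. A small change of $\varphi$ along this cycle in either direction would preserve every $\partial\varphi(V_i)$ and would stay in $P$, which is impossible. Hence these arcs extend to a spanning tree $T$ of the shrunk graph. □

We call the problem *regular* if, for every feasible basis, the basic flow is strictly between its bounds on $T$ and no intermediate set is tight.

Regularity can be obtained as follows. Let $\beta^*$ be a feasible basis with tree $T^*$, and fix $z\in V$. Let $g(X)$ be the number of blocks of $\beta^*$ which meet both $X$ and $V-X$, and put

$$d(X)=|X|-n\,|X\cap\{z\}|,\qquad\rho(X)=n\,g(X)+d(X).$$

Then $\rho$ is submodular, $\rho(\emptyset)=\rho(V)=0$, $|d(X)|<n$, and $\rho(X)\equiv|X|\pmod n$. In the *perturbed problem*, $f$ is replaced by $f+\theta\rho$, and the bounds of each $a\in T^*$ are replaced by $\underline c(a)-n\theta$ and $\bar c(a)+n\theta$.

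**Lemma 2.3.** For all sufficiently small $\theta>0$ the perturbed problem is regular, $\beta^*$ is feasible for it, and each of its feasible bases is feasible for the original problem.

Proof: Fix any basis and write its perturbed basic flow as $\varphi+\theta\psi$. Congruences below are modulo $n$. The vector $\psi$ is integral, $\psi(a)\equiv0$ for $a\notin T$, and $\partial\psi(K)\equiv|K|$ for every union $K$ of blocks.

For $a\in T$ let $K$ be the union of the blocks on one side of $a$ in the tree. Then $\pm\psi(a)\equiv\partial\psi(K)\equiv|K|\not\equiv0$. So $\theta$ has a nonzero coefficient in the slack of each bound of $a$.

Next let $X=X_{i-1}\cup Y$ be intermediate, with $\emptyset\ne Y\subsetneq V_i$. Let $K$ be the union of the blocks whose path in $T$ to $V_i$ ends with an arc incident to $Y$. The coefficient of $\theta$ in the slack of $X$ is

(2.4) $$\rho(X)-\partial\psi(X)=\rho(X)-\rho(X_{i-1})+\partial\psi(K)-\partial\psi(Y\cup K).$$

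No arc of $T$ joins $Y\cup K$ to its complement. Hence (2.4) is congruent to $|Y\cup K|$, and $0<|Y\cup K|<n$. Thus this coefficient is also nonzero. There are finitely many bases and constraints, so the first and the last assertion follow.

For $\beta^*$ we have $\psi=0$ outside $T^*$ and $\partial\psi(K)=d(K)$ for unions $K$ of blocks. Hence $|\psi(a)|<n$ on $T^*$, and (2.4) equals $n+d(Y\cup K)>0$. By Lemma 2.1, $\beta^*$ is feasible for the perturbed problem. □

No numerical value of $\theta$ is needed. We store $\alpha+\theta\alpha'$ as the pair $(\alpha,\alpha')$ and compare pairs lexicographically.

## 3. Pivots and Minimum-mean Cycles in the Auxiliary Network

Let $\beta$ be a feasible basis with basic flow $\varphi$, and let $[v]$ denote the block containing $v$. The *nodes* of the *auxiliary network* $N_\beta$ are the vertices and the blocks. A block $\{v\}$ and the vertex $v$ are different nodes. There are three kinds of arcs:

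- *flow arcs* $a$ for $a\in T\cup L$, of cost $\gamma(a)$, and $\bar a$ for $a\in T\cup U$, of cost $-\gamma(a)$;
- *link arcs* $(v,[v])$ and $([v],v)$ for $v\in V$, of cost $0$;
- *chain arcs* $(V_i,V_{i+1})$ for $0<i<k$, of cost $0$.

An exchange arc $(u,v)$ of the auxiliary network in [3] appears here as the path $u,[u],\dots,[v],v$. We write $\gamma(e)$ for the cost of any arc $e$. For a *potential* $p$, that is, a real function on the nodes, and for $e=(u,w)$ we put

(3.1) $$\gamma_p(e)=\gamma(e)+p(u)-p(w).$$

The arcs of $T$ and the $n$ links form a spanning tree $\hat T$ on the nodes. Both orientations of each edge of $\hat T$ are arcs of $N_\beta$. For a node $r$ let $\hat T_r$ be this tree with every edge directed toward $r$.

Let $E_\beta$ be the set of flow arcs coming from $L\cup U$. The arcs of $E_\beta$ and the chain arcs are called *nonbasic*. They correspond one-to-one to the equations (2.3).

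Let $\pi$ be the potential with $\pi(z)=0$ and $\gamma_\pi=0$ on $\hat T$. Since $\pi(v)=\pi([v])$, summation by parts gives, for every flow $\varphi'$,

(3.2) $$\sum_{a\in A}\gamma(a)(\varphi'-\varphi)(a)=\sum_{a\in L\cup U}\gamma_\pi(a)(\varphi'-\varphi)(a)+\sum_{i=1}^{k-1}\big(\pi(V_i)-\pi(V_{i+1})\big)\big(f(X_i)-\partial\varphi'(X_i)\big).$$

Thus the values $\gamma_\pi(e)$ of the nonbasic arcs are the reduced costs of the simplex method.

Let $e=(r,w)$ be nonbasic, and let $Q$ be the cycle formed by $e$ and the path from $w$ to $r$ in $\hat T_r$. Its cost is $\gamma_\pi(e)$. A *pivot on $e$* consists of three steps.

**Step 1.** If $e$ is a flow arc, move the corresponding arc of $G$ into $T$ and put $H=\hat T_r+e$. We call this an *arc pivot*. If $e=(V_i,V_{i+1})$, delete $X_i$ from the chain, which merges the two blocks, and let $H$ be $\hat T_r$ with these two nodes identified. We call this a *chain pivot*, and we contract $e$ in $Q$. In both cases exactly one arc of $H$ leaves each node, and $Q$ is the only directed cycle of $H$.

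**Step 2.** For each block $Z$ on $Q$, let $u_Z$ and $v_Z$ be the vertices preceding and following $Z$ on $Q$. They are distinct members of $Z$. Put

(3.3) $$c_Z=\min\{f(X)-\partial\varphi(X)\mid X\text{ is an intermediate set of }Z,\ v_Z\in X,\ u_Z\notin X\},$$

where $\min\emptyset=+\infty$. Let $\delta$ be the least of the numbers $c_Z$ and of the residual capacities of the flow arcs on $Q$. It is finite because $Q$ contains a flow arc. Send $\delta$ units along the flow arcs of $Q$.

**Step 3.** Choose one constraint which attains $\delta$.

- (a) If it belongs to a flow arc $e'$ of $Q$, move the corresponding arc of $G$ from $T$ to $U$ or $L$, according as $e'$ is that arc or its reorientation. Let $r'$ be the initial vertex of $e'$.
- (b) If it is a set $X$ in (3.3), insert $X$ into the chain. This *splits* $Z$ into $Z'=Z\cap X$ followed by $Z''=Z-X$. Let $r'=Z''$.

By Lemma 2.1, $c_Z$ is the usual exchange capacity for increasing $\partial\varphi(v_Z)$ and decreasing $\partial\varphi(u_Z)$. In [3] the cycle must be chosen with care so that its exchanges can be made simultaneously. Here this is automatic, because the exchanges occur in different blocks.

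**Theorem 3.1.** A pivot on $e$ yields a feasible basis $\beta'$ which shares $m-1$ of the equations (2.3) with $\beta$, and the cost changes by $\delta\gamma_\pi(e)$. The tree of $\beta'$ directed toward $r'$ is obtained from $H$ by deleting $e'$ in case (a), and by splitting the node $Z$ in case (b).

Proof: For each block $Z$ on $Q$ the boundary rises by $\delta$ at $v_Z$ and falls by $\delta$ at $u_Z$, and it changes nowhere else. So the sets left in the chain after Step 1 stay tight. The slack of an intermediate set decreases only if the set occurs in (3.3), and then it decreases by $\delta$. By Lemma 2.1 the new flow is in $P$. The constraint chosen in Step 3 holds with equality, and the change of cost is $\delta$ times the cost of $Q$.

In case (b) the arc of $Q$ entering $Z$ now enters $Z''$, and the arc leaving $Z$ now leaves $Z'$. Hence in both cases the only cycle of $H$ is destroyed, no arc leaves $r'$, and exactly one arc leaves every other node. The result is a spanning tree directed toward $r'$. Contracting its links shows that $\beta'$ is a basis. □

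A pivot is therefore an ordinary simplex pivot for (2.1) and (2.2). If $\delta>0$, it traverses an edge of $P$. A pivot of the perturbed problem is also a pivot of the original problem, since the perturbation only decides ties in Step 3.

For $\varepsilon\ge0$ define $\tau_\varepsilon(e)=0$ on chain arcs and $\tau_\varepsilon(e)=\varepsilon$ on all other arcs. A potential $p$ is an *$\varepsilon$-certificate* for $\beta$ if

(3.4) $$\gamma_p(e)\ge-\tau_\varepsilon(e)\quad\text{for every arc }e\text{ of }N_\beta.$$

The *length* of a directed cycle of $N_\beta$ is the number of its flow and link arcs, which is always positive. Its *mean* is its cost divided by its length. Let $\mu(\beta)$ be the minimum cycle mean. The two link arcs at a vertex show that $\mu(\beta)\le0$.

**Theorem 3.2.** For $\varepsilon\ge0$, a feasible basis $\beta$ has an $\varepsilon$-certificate if and only if $\varepsilon\ge-\mu(\beta)$. If $\mu(\beta)=0$, then all reduced costs are nonnegative and the basic flow is optimal.

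Proof: The system (3.4) is solvable if and only if no cycle is negative with respect to $\gamma+\tau_\varepsilon$, and then shortest path distances solve it. This proves the first assertion. A $0$-certificate $p$ has $\gamma_p=0$ on $\hat T$, so it differs from $\pi$ by a constant. The second assertion now follows from (3.2). □

We can now describe the selection rule. Given $\varepsilon>0$, write $\tau=\tau_\varepsilon$ and $\eta=\varepsilon/n$. Define the *bias* $b$ and the *target* $t$ of the current basis by

(3.5) $$b(v)=0\ \ (v\in V),\qquad b(V_i)=\eta\,|X_i|\ \ (1\le i\le k),\qquad t=\pi-b.$$

An arc $e$ of $N_\beta$ is a *candidate* if $\gamma_t(e)<-\tau(e)$. Since $0\le b\le\varepsilon$, no arc of $\hat T$ is a candidate. The candidates are the arcs $e\in E_\beta$ with $\gamma_\pi(e)<-\varepsilon$ and the chain arcs $e=(V_i,V_{i+1})$ with $\gamma_\pi(e)<-\eta|V_{i+1}|$. In particular, every candidate has negative reduced cost. Given a potential $p$, the rule is as follows.

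(\*) Select a candidate $e=(u,w)$ of the highest *level*

$$\lambda(e)=\min\{\,p(u),\ p(w)-\gamma(e)-\tau(e)\,\}-t(u).$$

Ties in (\*) are broken by any fixed rule. The algorithm is the following.

**(PS)** Take a feasible basis $\beta=\beta^*$ and pass to the perturbed problem. As long as $\mu(\beta)<0$, carry out a *phase*: put $\varepsilon=-\mu(\beta)/2$, compute a $2\varepsilon$-certificate $p$ by shortest paths, and repeat (†).

(†) If there is no candidate, end the phase. Otherwise select $e$ by (\*) and *lower* the potential by

(3.6) $$p(y):=\min\{p(y),\ t(y)+\lambda(e)\}\quad\text{for every node }y.$$

If $p$ is now an $\varepsilon$-certificate, end the phase. Otherwise pivot on $e$, and give each new block the potential of the block or blocks from which it arises.

Lemma 4.2 below shows that merged blocks have equal potentials, so the last instruction is well defined. If there is no candidate, then $t$ is an $\varepsilon$-certificate. Hence, by Theorem 3.2, every completed phase at least halves $|\mu(\beta)|$.

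## 4. Analysis of the Primal Simplex Algorithm with Highest-level Selection

Up to Theorem 4.1 we consider a single phase. All flows and data refer to the perturbed problem, which is regular.

**Lemma 4.1.** Let $e^*$ be selected by (\*), let $r$ be its initial node, and let $p'$ be the result of lowering $p$.

(1) For every arc $e=(u,w)$, either $p'(u)=p(u)$ and $\gamma_{p'}(e)\ge\gamma_p(e)$, or else $\gamma_{p'}(e)\ge-\tau(e)$.

(2) We have $\gamma_{p'}(e^*)\le-\tau(e^*)$, and $r$ maximizes $p'-t$ over all nodes.

Proof: Put $\lambda=\lambda(e^*)$. If $e=(u,w)$ and $\lambda\le p(u)-t(u)$, then $p'(u)=t(u)+\lambda$ and

(4.1) $$\gamma_{p'}(e)=\max\{\,\gamma(e)+t(u)+\lambda-p(w),\ \gamma_t(e)\,\}.$$

(1) If $p'(u)=p(u)$, the first alternative holds because $p'\le p$. Otherwise $\lambda<p(u)-t(u)$ and (4.1) applies. If $e$ is not a candidate, the second term in (4.1) is at least $-\tau(e)$. If $e$ is a candidate, then $\lambda(e)\le\lambda<p(u)-t(u)$. This forces $p(w)-\gamma(e)-\tau(e)-t(u)\le\lambda$, so the first term is at least $-\tau(e)$.

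(2) By the definition of $\lambda(e^*)$, formula (4.1) applies to $e^*$ and its first term is at most $-\tau(e^*)$. So is its second term, since $e^*$ is a candidate. Finally, $p'-t\le\lambda$ everywhere, with equality at $r$. □

We call $p(v)$ and $p([v])$ the two *labels* of the vertex $v$. Let $\Delta(v)$ and $\hat\Delta(v)$ be the amounts by which they have decreased since the beginning of the phase.

**Lemma 4.2.** The following hold throughout the phase.

(1) The potential $p$ is a $2\varepsilon$-certificate for the current basis. Blocks which are merged have equal potentials, so a pivot changes no label.

(2) If $p$ is not an $\varepsilon$-certificate, then one of the $2n$ numbers $\Delta(v),\hat\Delta(v)$ is zero.

Proof: (1) Lowering preserves a $2\varepsilon$-certificate by Lemma 4.1(1). A selected chain arc therefore has $\gamma_p\ge0$ after the lowering. It also has $\gamma_p\le0$ by Lemma 4.1(2), so the two blocks have equal potentials.

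Consequently a pivot leaves $p$ nonincreasing along the chain and leaves $\gamma_p$ unchanged on the link arcs at each vertex. The only flow arc which a pivot can create is the reorientation of a selected flow arc. It has $\gamma_p\ge\varepsilon$ by Lemma 4.1(2).

(2) Associate the label $p(v)$ with each arc leaving the vertex $v$, and the label $p([v])$ with the link arc $([v],v)$. We claim that if a flow or link arc has $\gamma_p<-\varepsilon$, then its label has never decreased. This is true initially. It is preserved by lowering because of Lemma 4.1(1), and by pivots because of the preceding paragraph. If $p$ is not an $\varepsilon$-certificate, such an arc exists by (1). □

**Lemma 4.3.** Whenever a pivot is about to be made, $\Delta(v)\le(8n-4)\varepsilon$ and $\hat\Delta(v)\le(8n-4)\varepsilon$ for all $v\in V$.

Proof: Let $\beta_0,\varphi_0,p_0$ be the basis, flow and potential at the beginning of the phase, and let $\beta,\varphi,p$ be the current ones. Put $x_0=\partial\varphi_0$ and $x=\partial\varphi$.

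By Lemma 4.2(2) the least of the $2n$ numbers $\Delta(v),\hat\Delta(v)$ is zero. It suffices to show that, in sorted order, consecutive numbers differ by at most $4\varepsilon$. Suppose there is a larger gap. Both $p_0$ and $p$ are $2\varepsilon$-certificates, so the link arcs give $|\Delta(v)-\hat\Delta(v)|\le4\varepsilon$. Hence the two numbers of a vertex lie on the same side of the gap. Let $S$ be the set of vertices above the gap. Then $\emptyset\ne S\ne V$.

*First we show that $x(S)\ge x_0(S)$, with strict inequality if a tree arc of $\beta_0$ joins $S$ and $V-S$.*

Let $a\in A$ join $S$ and $V-S$, and let $e\in\{a,\bar a\}$ be its orientation leaving $S$. Then $\gamma_p(e)<\gamma_{p_0}(e)-4\varepsilon$. Hence either $\gamma_p(e)<-2\varepsilon$ or $\gamma_{p_0}(\bar e)<-2\varepsilon$.

In the first case $e$ is not an arc of $N_\beta$, so $\varphi$ sends the largest allowed amount in the direction $e$. In the second case $\bar e$ is not an arc of $N_{\beta_0}$, so $\varphi_0$ sends the smallest allowed amount in the direction $e$. Either way the flow in the direction $e$ has not decreased. If $a$ is a tree arc of $\beta_0$, only the first case is possible, and by regularity the flow has strictly increased. Summing over $a$ proves the claim.

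*Next we show that $x(S)\le x_0(S)$, with strict inequality if a block of $\beta_0$ meets both $S$ and $V-S$.*

Let $X_0,\dots,X_k$ and $V_1,\dots,V_k$ be the chain and the blocks of $\beta_0$. Let $Y_i$ be the smallest member of the chain of $\beta$ which contains $X_i-S$. Then $\emptyset=Y_0\subseteq\dots\subseteq Y_k$, and

(4.2) $$V_i-Y_i=V_i\cap S.$$

Indeed, $V_i-S\subseteq Y_i$ by definition. Suppose $v\in V_i\cap S\cap Y_i$. By the minimality of $Y_i$, the last block of $\beta$ inside $Y_i$ contains some $u\in X_i-S$. The potentials are nonincreasing along the two chains. So the block label of $u$ was initially at least that of $v$, and is now at most that of $v$. This gives $\hat\Delta(u)\ge\hat\Delta(v)$, contrary to $v\in S$ and $u\notin S$. Thus (4.2) holds.

Put $M_i=X_i\cup Y_i$ and $M_i'=X_{i-1}\cup Y_i$. These are members of $D$, and

$$\emptyset=M_0\subseteq M_1'\subseteq M_1\subseteq\dots\subseteq M_k'\subseteq M_k=V.$$

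By (4.2) the differences $M_i-M_i'=V_i\cap S$ partition $S$. So the other differences $M_i'-M_{i-1}=Y_i-M_{i-1}$ partition $V-S$. Since $X_i$ is tight for $x_0$ and $Y_i$ is tight for $x$, submodularity and feasibility give

(4.3) $$f(M_i)-f(M_i')\le f(X_i)-f(X_i\cap M_i')\le x_0(V_i\cap S),$$

(4.4) $$f(M_i')-f(M_{i-1})\le f(Y_i)-f(Y_i\cap M_{i-1})\le x(Y_i-M_{i-1}).$$

Adding these for all $i$ gives $0=f(V)\le x_0(S)+x(V-S)=x_0(S)-x(S)$. If $V_i$ meets both $S$ and $V-S$, then $X_i\cap M_i'=X_{i-1}\cup(V_i-S)$ is an intermediate set of $\beta_0$. By regularity the second inequality in (4.3) is then strict. This proves the claim.

Either a block of $\beta_0$ meets both $S$ and $V-S$, or $S$ is a union of blocks and a tree arc of $\beta_0$ joins $S$ and $V-S$. In both cases the two claims contradict each other. □

We now introduce the functions which count the pivots. For a node $r$ put

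(4.5) $$\Psi(\beta,p,r)=\sum_{e\in\hat T_r}\gamma_p(e)^++\sum_{y\ne r}b(y),$$

where the second sum is over nodes. Further, put

(4.6) $$\Psi(\beta,p)=\min_r\Psi(\beta,p,r),\qquad\Omega(\beta,p)=\Psi(\beta,p)+\sum_{e\in E_\beta}\gamma_p(e)^-.$$

Both functions are nonnegative.

**Lemma 4.4.** The minimum in (4.6) is attained exactly at the nodes which maximize $p-t$.

Proof: Let $R$ be the path from $r'$ to $r$ in $\hat T_r$. The tree $\hat T_{r'}$ is obtained by reversing $R$. Since $(-\alpha)^+-\alpha^+=-\alpha$, we have

$$\Psi(\beta,p,r')-\Psi(\beta,p,r)=-\sum_{e\in R}\gamma_p(e)+b(r)-b(r').$$

As $\gamma_\pi=0$ on $R$, the sum over $R$ equals $(p-\pi)(r')-(p-\pi)(r)$. So the right-hand side is $(p-t)(r)-(p-t)(r')$. □

**Lemma 4.5.** A pivot made by (PS) increases neither $\Psi$ nor $\Omega$. If it splits a block, $\Psi$ decreases by at least $\eta$. If it is an arc pivot, $\Omega$ decreases by at least $\varepsilon$.

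Proof: Let $e$ be the selected arc, $r$ its initial node, and $p$ the potential after the lowering. By Lemmas 4.1(2) and 4.4, $\Psi(\beta,p)=\Psi(\beta,p,r)$. We claim that, for the graph $H$ and the chain obtained in Step 1,

(4.7) $$\Psi(\beta,p)=\sum_{e'\in H}\gamma_p(e')^++\sum_{y}b(y),$$

where $y$ runs over all nodes of $H$.

For an arc pivot, the terms added to (4.5) are $\gamma_p(e)^+$ and $b(r)$. Both vanish, because $\gamma_p(e)\le-\varepsilon$ and $r$ is a vertex. For a chain pivot, $r=V_i$ is merged with $V_{i+1}$. The merged block has the old bias of $V_{i+1}$, the bias of $V_i$ was not counted in (4.5), and no value of $\gamma_p$ changes. This proves (4.7).

We now apply Theorem 3.1. In case (a) of Step 3 the new root $r'$ is a vertex, so

$$\Psi(\beta',p)\le\Psi(\beta',p,r')=\Psi(\beta,p)-\gamma_p(e')^+.$$

The reorientation of $e'$ joins $E_{\beta'}$. It contributes exactly $\gamma_p(e')^+$ to the last sum in (4.6).

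In case (b) the block $Z$ is replaced by $Z'$, whose bias is $b(Z)-\eta|Z''|$, and by the root $Z''$, whose bias is not counted. All other terms are unchanged, so

$$\Psi(\beta',p)\le\Psi(\beta',p,r')=\Psi(\beta,p)-\eta|Z''|.$$

Here no arc joins $E_{\beta'}$.

In both cases an arc pivot also removes $e$ from $E_\beta$. This removes the term $\gamma_p(e)^-\ge\varepsilon$ from $\Omega$. □

**Lemma 4.6.** Suppose that a lowering decreases $p(y)$ by $\sigma(y)$ at each node $y$. Then $\Psi$ increases by at most $\sum_{v\in V}(\sigma(v)+\sigma([v]))$, and $\Omega-\Psi$ increases by at most $\sum_{a\in A}(\sigma(\partial^+a)+\sigma(\partial^-a))$.

Proof: For any arc $e=(u,w)$ the value $\gamma_p(e)$ changes by at most $\sigma(u)+\sigma(w)$. This proves the second assertion. It also bounds the contribution of the link arcs to (4.5), for any fixed root.

It remains to consider a flow arc $e=(u,w)$ of the tree. Put $s=p-t$. Vertices have no bias, so $\gamma_p(e)=s(u)-s(w)$. A lowering at level $\lambda$ replaces this by $\min\{s(u),\lambda\}-\min\{s(w),\lambda\}$, whose positive part is no larger. □

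**Theorem 4.1.** A phase of (PS) contains at most $16n^3$ chain pivots and at most $16n(n+m)$ arc pivots.

Proof: The tree $\hat T$ has fewer than $2n$ edges, and each bias is at most $\varepsilon$. Since the initial potential is a $2\varepsilon$-certificate, initially $\Psi\le5n\varepsilon$ and $\Omega\le(5n+2m)\varepsilon$.

By Lemmas 4.3 and 4.6, all the lowerings up to any given pivot together increase $\Psi$ by at most $2n(8n-4)\varepsilon$ and $\Omega$ by at most $2(n+m)(8n-4)\varepsilon$. By Lemma 4.5 the number of arc pivots is at most

$$5n+2m+2(n+m)(8n-4)\le16n(n+m),$$

and the number of pivots which split a block is at most

$$\big(5n+2n(8n-4)\big)\,\varepsilon/\eta=16n^3-3n^2.$$

Step 1 of a chain pivot reduces the number of blocks by one, and only a split increases it. The number of blocks stays between $1$ and $n$. So the number of chain pivots exceeds the number of splits by less than $n$. □

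**Lemma 4.7.** The number of phases is $O(m\log m)$. If the costs are integers of absolute value at most $C$, where $C\ge1$, it is also at most $1+\log_2(2nC)$.

Proof: Consider the first $J$ phases. At the beginning of phase $j$ take a simple minimum-mean cycle. Let $\ell_j\le2n$ be its length, and let $y_j\in\{0,\pm1\}^A$ be the signed incidence vector of its flow arcs. The vector $y_j$ has at most $\ell_j$ nonzero entries. The numbers $-\gamma\cdot y_j/\ell_j$ are positive, and each is at most half the preceding one. For integer costs they lie between $1/(2n)$ and $C$, which proves the second assertion.

In general, a positive multiple of $-\gamma$ satisfies the following system in $\xi\in\mathbf R^A$:

$$\ell_{j+1}\,y_j\cdot\xi\ \ge\ 2\ell_j\,y_{j+1}\cdot\xi\quad(1\le j<J),\qquad y_J\cdot\xi\ge1.$$

After collecting terms, its coefficients are integers of absolute value at most $6n$. A solvable system of linear inequalities has a solution obtained by setting some variables to zero and solving a nonsingular square subsystem as equations. By Cramer's rule and Hadamard's inequality, this solution has $|\xi(a)|\le(6n\sqrt m)^m$ for all $a$. Therefore

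$$\frac{2^{J-1}}{2n}\le2^{J-1}\,\frac{y_J\cdot\xi}{\ell_J}\le\frac{y_1\cdot\xi}{\ell_1}\le(6n\sqrt m)^m.$$

Since $n\le m+1$, we obtain $J=O(m\log m)$. □

Lemmas 2.3 and 4.7 and Theorems 3.1, 3.2 and 4.1 now give the main result, which we state for the original, unperturbed problem.

**Theorem 4.2.** Started from any feasible basis, (PS) reaches an optimal basis after $O((n^3+nm)\,m\log m)$ pivots, degenerate pivots included. If the costs are integers of absolute value at most $C$, the number of pivots is also $O((n^3+nm)\log(nC))$. Every pivot has negative reduced cost, so the distinct flows visited form a path of edges of $P$ along which the cost strictly decreases.

For example, weighted polymatroid intersection is a submodular flow problem in which $n$ and $m$ are linear in the size of the ground set. It is therefore solved in $O(n^4\log n)$ pivots.

Finally we consider the running time. Suppose that $D$ is given as the family of ideals of a preorder on $V$, and $f$ by an evaluation oracle. Let $h(j)$ bound the time needed to find a minimizer in (3.3), for the perturbed data, when the block has $j$ vertices. We take this bound so that $h(j)/j$ is nondecreasing, and put $h=h(n)$.

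**Theorem 4.3.** In this model (PS) is strongly polynomial. Given a feasible basis, each phase takes $O((n^3+nm)(m+h))$ time.

Proof: To compute $\mu(\beta)$, replace each link arc $(v,V_i)$ by the arcs $(v,V_j)$ for $j\ge i$, delete the chain arcs, and apply R. M. Karp's minimum cycle mean algorithm [16]. This and the shortest path computation take $O(n^3+nm)$ time.

Apart from (3.3), one execution of (†) takes $O(m)$ time. The blocks on $Q$ are disjoint, so the minimizations (3.3) take time $\sum_Zh(|Z|)\le h$. The bound for a phase follows from Theorem 4.1.

To solve (3.3) for the perturbed data, first minimize the unperturbed slack. Then minimize the coefficient of $\theta$, which is also submodular, over the lattice of minimizers. A submodular function on a distributive lattice can be minimized in strongly polynomial time [14], [21]. The lattice of minimizers is determined by $O(|Z|^2)$ further minimizations in which at most two vertices are forced in or out. Thus $h$ can be taken strongly polynomial.

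All flows are basic. Within a phase all potentials are integer combinations of the arc costs and $\eta$, and Lemma 4.3 bounds their magnitude up to the last lowering. They are computed afresh in each phase. So for rational data all numbers have polynomial size. □

If there are no parallel arcs and $h\ge m$, the total time is $O(n^3h\min\{\log(nC),\,m\log n\})$. Here $h$ amounts to two calls of a general minimization routine which returns the lattice of all minimizers. The gain over [15] uses the fact that such a routine is cheaper on smaller blocks. With a special-purpose oracle whose cost does not depend on the block size, one pivot may need up to $n/2$ minimizations, and we claim no gain in running time. Theorem 4.2 does not depend on the oracle.
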